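\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\frc}{frc}
\providecommand{\norm}[1]{\lVert#1\rVert}

\title{Nonnegative Factorization of Many Independent Parts \\ at the Cost of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) is expected to decompose a data set into its parts. Gillis and Luce (`Robust near-separable nonnegative matrix factorization using linear optimization', JMLR 2014) observed that their linear programming (LP) model detects the nonnegative rank of the swimmer data set, which is the sum of the nonnegative ranks of its four limbs. In this paper, we show that this additivity can fail completely. We construct a matrix with $r$ columns and nonnegative rank $(1-o(1))r$ such that a data set made of $r^{\Omega(1)}$ independent copies of it still has nonnegative rank $(1+o(1))r$. The LP model is then essentially correct on each part, and wrong by a factor equal to the number of parts on the whole. We also construct, for every $k$ and every $\delta>0$, $k$ polytopes whose Cartesian product has extension complexity at most $1+\delta$ times that of each single factor. Both results match the trivial lower bound. Finally, we prove that fractional covering bounds do add up, which explains the swimmer data set.
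\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, nonnegative rank, separability, extension complexity, Cartesian product, direct sum problem.

\section{Introduction}

The nonnegative rank $\rank_+(M)$ of a matrix $M\geq 0$ is the smallest inner dimension of a factorization $M=WH$ with $W,H\geq 0$. Much of the interest in NMF comes from the hope that a small factorization reveals the parts of which the data are made \cite{LS99}. Donoho and Stodden \cite{DS03} proposed to test this on images of an object whose parts move independently. Let the matrix $A_p\geq 0$ describe the $p$th part, with one row per pose and one column per pixel. The data set is then the \emph{product}
\[
M=A_1\boxtimes\dots\boxtimes A_k ,
\]
which has one row $[A_1(i_1,:),\dots,A_k(i_k,:)]$ for each tuple $(i_1,\dots,i_k)$. This is the 1-product of \cite{ACF21}, transposed. Clearly,
\begin{equation}\label{trivial}
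\max_p \rank_+(A_p)\;\leq\;\rank_+(M)\;\leq\;\sum_p\rank_+(A_p),
\end{equation}
where the upper bound is obtained by factorizing each part separately.

Without noise, the LP model of Gillis and Luce \cite{GL14} selects one column for each extreme ray of the cone generated by the columns of $M$. We denote the number of these rays by $\sep(M)$. If every pixel is switched off in some pose, that is, if every column of every $A_p$ contains a zero, then
\begin{equation}\label{sepadd}
\sep(M)=\sum_p\sep(A_p).
\end{equation}
Indeed, a column of one part vanishes on rows in which the other parts take all their poses, so that it cannot be reconstructed with the help of nonzero columns of other parts.

The swimmer data set is, up to redundant columns, $I_4\boxtimes I_4\boxtimes I_4\boxtimes I_4$. Its rank is 13 and the LP model returns 16, which is its nonnegative rank, as pointed out in \cite{GL14}. We would like to know whether this is an accident:
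\begin{quote}
(Product Problem) \emph{Is the decomposition into parts always close to a smallest nonnegative factorization? If not, how close can $\rank_+(M)$ be to the lower bound in~\eqref{trivial}?}
\end{quote}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, and $A(i,:)$ and $A(:,j)$ for rows and columns. The all-ones vector is $\mathbf 1$, and $A^{\boxtimes k}$ is the product of $k$ copies of $A$. The \emph{terms} of a factorization $WH$ are the rank-one matrices $W(:,x)H(x,:)$, and we refer to them by their index $x$.

\subsection{The Product Problem for Polytopes}

The extension complexity $\xc(P)$ of a polytope $P$ is the smallest number of inequalities in a linear system whose solution set projects onto $P$, equations being free. Yannakakis \cite{Y91} proved that it is the nonnegative rank of the slack matrix of $P$. We will use the following half of his theorem: if $\dim P\geq1$, a matrix that lists the slacks, at points of $P$, of valid inequalities each of which is tight somewhere on $P$ has nonnegative rank at most $\xc(P)$.

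The slack matrix of $P_1\times\dots\times P_k$ is the product of the slack matrices of the factors. For polytopes, the product problem therefore asks whether independent linear programs can share their inequalities. The identity $\xc(P\times Q)=\xc(P)+\xc(Q)$ was raised at a Dagstuhl seminar in 2013 \cite{BKLT13} and conjectured by Grande, Padrol and Sanyal \cite{GPS16}. It holds when one factor is a simplex \cite{GPS16} or, more generally, a pyramid \cite{TWZ17}. Liu \cite{L26} recently refuted it and showed that the saving is unbounded. To our knowledge, no example was known in which the product costs essentially no more than one factor, even for two factors and even for arbitrary nonnegative matrices.

\subsection{Contribution and Outline of the Paper}

We show that the lower bound in~\eqref{trivial} is asymptotically attained by parts of equal complexity. After introducing a common class of matrices in Section~\ref{sshare}, we prove the following.
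\begin{itemize}
\item Polynomially many copies of \emph{one} matrix can be factorized at the cost of a single copy, even if the LP model almost detects the nonnegative rank of that matrix; see Section~\ref{sident}. This is an analogue, for a particular matrix, of Uhlig's mass production theorem for Boolean circuits \cite{U74}. The mechanism is different.
\item For every $k$, there are $k$ polytopes whose product has essentially the extension complexity of any one of them; see Section~\ref{spoly}. Here the factors are distinct, and we do not obtain the result for powers of one polytope.
\item Fractional rectangle covering bounds add up without any loss; see Section~\ref{sswim}. This gives a condition under which the LP model does detect the nonnegative rank of a product.
\end{itemize}

\section{Sharing Terms between Parts}\label{sshare}

We would like each term of a factorization to be used by all parts. The obstacle is that a zero in one part forces every term involving that pixel to vanish, so that these terms are lost for the other parts. Each part must therefore have a factorization that survives the erasures caused by the others. It must also be \emph{unable} to use this robustness to shorten its own factorization, and this is the main difficulty.

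Shared terms also underlie the construction of \cite{L26}. Two of our other ingredients have known relatives. The requirement that a set not be covered by a union of others is that of superimposed codes \cite{KS64}, used for slack matrices in \cite{FKPT13}. Cancelling the unwanted contribution of shared terms with a few private ones is done, within a single polytope, in \cite{KSZ22}.

Let $B_0$ be the 4-by-4 matrix with $B_0(i,j)=1$ if $j-i\in\{0,1\}$ modulo 4, and zeros elsewhere. It has rank three. Its $h$th Kronecker power $B$ is a 0/1 matrix of order $s=4^h$ and rank $d=3^h$, with
\begin{equation}\label{fool}
B(j,j)=1\ \text{ for all } j,\qquad B(i,j)B(j,i)=0\ \text{ for all } i\neq j .
\end{equation}
This is the classical gap between fooling sets and rank \cite{DHS96}. It will make the private terms negligible.

Let $\mathcal B$ be a finite set, whose elements we call \emph{groups}. An \emph{item} is a pair $(b,j)\in\mathcal B\times[s]$, and a \emph{pose} is a triple $(b,j,K)$ with $b\in K\subseteq\mathcal B$. Given a set of poses, a \emph{pose matrix} has one row per pose and one column per item, and
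\begin{equation}\label{pose}
A\big((b,j,K),(b',j')\big)\ \text{ is }\
\begin{cases}
B(j',j) & \text{if } b'=b,\\
0 & \text{if } b'\in K\setminus\{b\},\\
\text{positive} & \text{if } b'\notin K .
\end{cases}
\end{equation}
Our lower bounds use only the following consequence of this zero pattern.

\begin{lemma}\label{lbundle}
Let $A=WH$ be a nonnegative factorization of a pose matrix. One can assign a label $L(x)\subseteq\mathcal B$ to each term $x$, and a set $\mathcal F(b,j)$ of terms whose labels contain $b$ to each item $(b,j)$, so that
\begin{enumerate}[(i)]
\item for each $b$, the sets $\mathcal F(b,1),\dots,\mathcal F(b,s)$ are pairwise disjoint;
\item for each pose $(b,j,K)$, some $x\in\mathcal F(b,j)$ satisfies $L(x)\cap K=\{b\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L(x)$ be the set of groups $b$ with $H(x,(b,j))>0$ for some $j$. Let $\mathcal F(b,j)$ be the set of terms that are positive at an entry of the form $((b,j,K),(b,j))$. A term belonging to both $\mathcal F(b,i)$ and $\mathcal F(b,j)$ would make $B(i,j)$ and $B(j,i)$ positive, so (i) follows from~\eqref{fool}. For (ii), take a term that is positive at the entry $((b,j,K),(b,j))$, which equals one. Its label avoids $K\setminus\{b\}$ because of the zeros in that row.
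\end{proof}

To rule out a short factorization, it is thus enough to find an item $(b,j)$ and a pose $(b,j,K)$ such that $K\setminus\{b\}$ meets the label of every term of $\mathcal F(b,j)$.

\section{Identical Parts}\label{sident}

\begin{theorem}\label{th1}
For every sufficiently large $k$, there is a nonnegative integer matrix $A$ with $r\leq 4k^{2010}$ columns, each containing a zero, such that
\[
\rank_+(A)\geq\Big(1-\frac1k\Big)r
\qquad\text{and}\qquad
\rank_+\big(A^{\boxtimes k}\big)\leq\Big(1+\frac3k\Big)r .
\]
Moreover, $\sep(A)=r$ and $\sep(A^{\boxtimes k})=kr$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Let us describe the construction. There is a pool of about $r$ points, one for each shared term. Each item receives $k$ random subsets of the pool, and the $p$th copy of $A$ reconstructs the item using any one point of its $p$th subset. A pose may erase almost all of the subsets of its own item, but only a small fraction of any subset used by another copy. This gives the upper bound.

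A single copy has $k$ subsets per item at its disposal and needs only one, so one might expect a fraction $1/k$ of the pool to be enough. It is not, for two reasons. A pool from which even a fraction $1/k$ of the points is missing contains almost none of the subsets nearly in full. Also, two points cannot be merged into one term, because the random structure has no approximate symmetry.

\begin{remark}[Tightness]
By~\eqref{trivial}, the ratio $\rank_+(A^{\boxtimes k})/\rank_+(A)=1+\mathcal O(1/k)$ is asymptotically optimal. Theorem~\ref{th3} below gives $\rank_+(A^{\boxtimes k})\geq k$, so the number of parts cannot be more than polynomial in $r$. We have made no attempt to optimize the exponent.
\end{remark}

\begin{remark}[Consequence for NMF]
The LP model of \cite{GL14} finds the nonnegative rank of each part up to a factor $1+o(1)$, and overestimates that of the data set by a factor $(1-o(1))k$. The same overestimate applies to any factorization in which each row of $H$ is supported on a single part.
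\end{remark}

\section{Cartesian Products of Polytopes}\label{spoly}

Theorem~\ref{th1} does not carry over directly to polytopes. A matrix may list only the poses we like, whereas an extended formulation must be correct at every point of the polytope and must pay for excluding the other points. We use a second construction, in which the admissible poses have a description of negligible size.

\begin{theorem}\label{th2}
For every $k\geq2$ and every $\delta>0$, there are rational polytopes $P_1,\dots,P_k$ of positive dimension such that
\[
\xc(P_1\times\dots\times P_k)\leq(1+\delta)\min_p\xc(P_p).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Here the shared terms sit on a grid $[q_1]\times\dots\times[q_k]$, and the $p$th polytope works along the lines in direction $p$. On such a line it tolerates about $e_p$ erased positions. The parameters are chosen so that the \emph{numbers} $e_p$ increase very quickly with $p$ while the \emph{fractions} $e_p/q_p$ decrease very quickly. The erasure patterns of two different directions are then incomparable, and no polytope can imitate another one to share terms with itself.

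\begin{remark}[No further inequality]
For two factors, $\max(\xc(P),\xc(Q))\leq\xc(P\times Q)\leq\xc(P)+\xc(Q)$, and all ratios in this range are approached. To see this, let $r=\xc(P_1\times P_2)$ for the polytopes of Theorem~\ref{th2}; the proof allows $r$ to be arbitrarily large. Multiply $P_1$ and $P_2$ by simplices with $a$ and $a'$ facets. Since multiplying by a simplex is additive \cite{GPS16}, the three complexities are $r+a$, $r+a'$ and $r+a+a'$, up to an error $\delta r$.
\end{remark}

\section{Swimmer Data Set}\label{sswim}

We now explain why nothing of this kind happens for the swimmer. A \emph{rectangle} of $A$ is a set of entries of the form $I\times J$, all of which are positive. The fractional covering number $\frc(A)$ is the least total weight that can be put on rectangles so that every positive entry is covered with weight at least one \cite{KKN95}. It is a lower bound on $\rank_+(A)$.

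\begin{theorem}\label{th3}
If every column of every $A_p$ contains a zero, then
\[
\rank_+(A_1\boxtimes\dots\boxtimes A_k)\geq\sum_p\frc(A_p).
\]
In particular, $\xc(P_1\times\dots\times P_k)$ is at least the sum of the fractional covering numbers of the facet slack matrices of the factors.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

Together with~\eqref{sepadd}, this shows that the LP model detects the nonnegative rank of the product whenever $\frc(A_p)=\sep(A_p)$ for all $p$. For the swimmer, $\frc(I_4)=\sep(I_4)=4$, and we recover the value 16.

\section{Conclusion and Further Work}

We have shown that neither the nonnegative rank nor the extension complexity admits a direct sum theorem beyond the trivial bound, while fractional covering bounds add up exactly. The following questions remain open.
\begin{itemize}
\item Does Theorem~\ref{th2} hold with $P_1=\dots=P_k$?
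\item The polytopes of Theorem~\ref{th2} have tower-type size in $k$. Can their extension complexity be polynomial in $k$, as in Theorem~\ref{th1}?
\item The matrix of Theorem~\ref{th1} has a very large number of rows. Is there an example with polynomially many?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th1}}\label{appA}

Throughout, $k$ is sufficiently large. We repeatedly use the Chernoff bound in the following form: a sum of independent 0/1 variables with mean at most $y/6$ exceeds $y$ with probability at most $2^{-y}$. Let $s$ be the power of four with $k^{10}\leq s<4k^{10}$, so that $d/s\leq s^{-1/5}\leq k^{-2}$. Set
\[
Q=k^{200},\qquad E=k^{197},\qquad t=k^{2000},\qquad R=ts .
\]

\subsection{The Random Design}

Let $\Omega$ be a set of $R$ \emph{points}, and start with $t$ groups. For each item $(b,j)$ and each $p\in[k]$, let $S_p(b,j)$ be a list of $Q$ independent uniform points. The points of these lists are the points \emph{of} the group $b$, and those in $S_p(b,j)$ have \emph{role} $p$ in $b$. A group has $ksQ\leq4k^{211}$ positions in its lists. Two groups \emph{meet} if they have a common point.

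\begin{lemma}\label{ldesign}
For some outcome, after deleting at most $k^{1700}$ groups, the following hold.
\begin{enumerate}[(a)]
\item Every point lies on at most $2k^{201}$ groups.
\item The bipartite incidence multigraph of groups and points has no cycle of length at most eight.
\item For every $O\subseteq\Omega$ with $|O|\leq(1-\frac1{2k})R$, all but at most $R/k^2$ items $(b,j)$ satisfy $|S_p(b,j)\setminus O|\geq Q/(4k)$ for all $p$.
\item For every simple graph $\Phi$ on $\Omega$ of maximum degree at most $k^{68}$, all but at most $t/k^2$ groups $b$ have the following property: no group $b'$, including $b'=b$, has more than $E/10$ points that are adjacent in $\Phi$ to a point of $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each property holds with probability tending to one. Properties (a), (c) and (d) are preserved when groups are deleted.

(a) The number of positions occupied by a given point is binomial with mean $kQ=k^{201}$. It exceeds twice its mean with probability at most $\exp(-k^{201}/3)$.

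(b) The expected number of cycles of length $2i$ is at most $(t(ksQ)^2/R)^i\leq(4k^{412})^i$. With high probability there are at most $k^{1700}$ cycles of length at most eight, and we delete one group from each.

(c) For fixed $O$, an item has some list with fewer than $Q/(4k)$ positions outside $O$ with probability at most $k\exp(-Q/(16k))$, independently of the other items. The failure probability is therefore at most $4^R\big(k\exp(-Q/(16k))\big)^{R/k^2}$, which tends to zero.

(d) Suppose that $b$ fails because of $b'=f(b)$. Then at least $E/20$ edges of $\Phi$ join a point of $b$ to a point of $f(b)$. Greedily, we find $n=k^{128}\leq E/(40k^{68})$ of them that are pairwise disjoint. The graph with edges $\{b,f(b)\}$, $f(b)\neq b$, is 3-colorable, since none of its subgraphs has more edges than vertices. Hence, if (d) fails, there is a set $\mathcal B_1$ of $m=\lceil t/(3k^2)\rceil$ failing groups such that each $b\in\mathcal B_1$ has $f(b)=b$ or $f(b)\notin\mathcal B_1$.

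Fix $\Phi$, $\mathcal B_1$, $f$, and the $n$ pairs of positions for each $b\in\mathcal B_1$. Reveal the groups outside $\mathcal B_1$ first. The later positions of the $nm$ pairs are then all distinct, and each has conditional probability at most $k^{68}/R$ of being adjacent to its mate. Since $k^{68}(ksQ)^2\leq R^{1/2}$, the failure probability is at most
\[
(R+1)^{k^{68}R}\;t^{2m}\;(ksQ)^{2nm}\,(k^{68}/R)^{nm}\leq(R+1)^{k^{68}R}\,R^{2m-nm/2}.
\]
This tends to zero because $nm\geq k^{116}R/12$.
\end{proof}

Fix such a design, let $\mathcal B$ be the set of remaining groups, and let $r=s|\mathcal B|$. Then $(1-k^{-300})R\leq r\leq R\leq 4k^{2010}$. Property (b) has three consequences.
\begin{itemize}
\item[(G1)] The positions of a group hold distinct points, so that each point has one role in it. Two groups share at most one point.
\item[(G2)] If $\omega$ is not a point of $b'$, then at most one group through $\omega$ meets $b'$.
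\item[(G3)] For $b'\neq b''$, at most one other group contains a point of $b'$ and a different point of $b''$.
\end{itemize}

We take as poses all triples $(b,j,K)$ with $b\in K$ such that
\begin{itemize}
\item[(P1)] each group $b'\neq b$ has at most $E$ points lying on a group of $K\setminus\{b'\}$;
\item[(P2)] at most $E$ points of $b$ lie on a group of $K$ in a role different from their role in $b$;
\item[(P3)] for each $p$, at least $kE$ points of $S_p(b,j)$ lie on no group of $K\setminus\{b\}$.
\end{itemize}
Let $A$ be the pose matrix in which the last case of~\eqref{pose} is a large integer $\lambda$, chosen below.

Every $(b,j,\{b\})$ is a pose, and every row of $B$ has a zero, so every column of $A$ contains a zero. Suppose that the column $(b,j)$ is a nonnegative combination of the others. A row $(b,i,\{b\})$ with $B(j,i)=0$ shows that only columns of the group $b$ occur. One of them, say $(b,j')$, has $B(j',j)=1$. Then $B(j,j')=0$ by~\eqref{fool}, and the row $(b,j',\{b\})$ gives a contradiction. Hence $\sep(A)=r$, and $\sep(A^{\boxtimes k})=kr$ by~\eqref{sepadd}.

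\subsection{Upper Bound}

The columns of $A^{\boxtimes k}$ form blocks $(p,b)$ of $s$ columns each. For $\omega\in\Omega$, let $U_\omega$ be the vector whose block $(p,b)$ is $B(:,j)$ if $\omega\in S_p(b,j)$, and zero if $\omega$ is not a role-$p$ point of $b$.

Consider a row of $A^{\boxtimes k}$, given by poses $(b_p,j_p,K_p)$. Fix $p$ and $p'\neq p$. At most $E$ points of $S_p(b_p,j_p)$ have role $p'$ in a group of $K_{p'}$. Indeed, such a group differs from $b_p$ by (G1), and we apply (P1) to the pose of part $p'$ if $b_p\neq b_{p'}$, and (P2) if $b_p=b_{p'}$. By (P3), we can therefore choose $\omega_p\in S_p(b_p,j_p)$ that lies on no group of $K_p\setminus\{b_p\}$ and, for every $p'\neq p$, has role $p'$ in no group of $K_{p'}$.

The vector $\sum_pU_{\omega_p}$ then agrees with the row on every block $(p,b)$ with $b\in K_p$. On any other block, the row equals $\lambda\mathbf 1$, while this vector is a sum of at most $k$ columns of $B$. Write that sum as $\sum_{i=1}^d\alpha_ic_i$, where $c_1,\dots,c_d$ are fixed columns of $B$ spanning its range. There are finitely many such sums, so we can choose $\lambda\geq d\alpha_i$ for all of them. Then
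\[
\lambda\mathbf 1-\sum_i\alpha_ic_i=\sum_i\Big[\Big(\frac\lambda d-\alpha_i\Big)c_i+\frac\lambda d(\mathbf 1-c_i)\Big]
\]
is a nonnegative combination of $2d$ fixed nonnegative vectors supported on the block. It follows that
\[
\rank_+(A^{\boxtimes k})\leq R+2kd|\mathcal B|\leq R+2r/k\leq(1+3/k)r .
\]

\subsection{Lower Bound}

Suppose that $A$ has a nonnegative factorization with $R'\leq(1-1/k)r$ terms, and apply Lemma~\ref{lbundle}.

\paragraph{Classifying the terms.} A term is \emph{small} if its label has at most $k^{217}$ members, and \emph{large} otherwise. It is \emph{wide} if its label contains $2k^{16}+1$ groups no three of which have a common point, and \emph{narrow} otherwise.

Let $x$ be narrow, and take a maximal subset of $L(x)$ with no three groups through a point. Every other member of $L(x)$ passes through a point shared by two groups of that subset. By (G1), there is thus a set $C(x)$ of at most $5k^{32}$ points such that every member of $L(x)$ contains one of them.

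For $\omega\in C(x)$ and $p\in[k]$, the \emph{slot} $(\omega,p)$ of $x$ is the set of members of $L(x)$ in which $\omega$ has role $p$. A slot is \emph{major} if it has more than $k^{160}$ members, and $\omega$ is then a \emph{major point} of $x$. A member of $L(x)$ that lies in no major slot is a \emph{rider} of $x$. A narrow term has at most $5k^{193}$ riders.

A point is \emph{crowded} if it is a major point of more than $k^{35}$ narrow terms. Let $O$ consist of the crowded points, together with every point that is the only uncrowded major point of some narrow term. Then
\[
|O|\leq 5R'/k^3+R'\leq\Big(1-\frac1{2k}\Big)R .
\]
Let $\Phi$ join two uncrowded points if they are major points of the same term. Its maximum degree is at most $5k^{67}\leq k^{68}$.

\paragraph{Choosing the item.} There is an item $(b,j)$ such that, with $\mathcal F=\mathcal F(b,j)$,
\begin{enumerate}[(1)]
\item no term of $\mathcal F$ has label $\{b\}$;
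\item at most $k^{219}$ terms of $\mathcal F$ are small;
\item $b$ is a rider of at most $E/10$ terms of $\mathcal F$;
\item $(b,j)$ has the property in Lemma~\ref{ldesign}(c) for $O$, and $b$ has the property in Lemma~\ref{ldesign}(d) for $\Phi$.
\end{enumerate}
Indeed, by Lemma~\ref{lbundle}(i), a term belongs to at most one set $\mathcal F(b,j)$ for each $b$ in its label. So the numbers of items violating (1)--(4) are at most $R'$, $R'/k^2$, $50R'/k^4$ and $2R/k^2$, and their sum is less than $r$. Let $Y=\bigcup_pS_p(b,j)\setminus O$. It contains at least $(k+1)E$ points of each $S_p(b,j)$.

We now choose groups other than $b$ so that the label of every term of $\mathcal F$ contains a chosen group. A chosen group \emph{covers} the points that it shares with another group. By (G1), it covers at most one point of each other group.

\paragraph{Large terms.} Choose each group other than $b$ independently with probability $k^{-216}$. A large label is missed with probability at most $\exp(-k)$. A given group meets at most $8k^{412}$ others, of which at most $8E/k$ are chosen in expectation. The numbers of terms and of groups are polynomial in $k$. So, for some outcome, all large labels are hit and at most $E/10$ points of each group are covered.

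\paragraph{Small wide terms.} In the label of each of these terms, fix $2k^{16}$ \emph{candidates} other than $b$, no three through a point. By (2), there are at most $2k^{235}$ candidates. Call a group \emph{exposed} if more than $E/10$ of its points lie on candidates other than itself. For each exposed group, select $\lceil E/10\rceil$ such candidates that meet it in distinct points.

Two exposed groups have at most two selected candidates in common: one by (G3), and one through their common point, if they have one. Thus $k^{39}$ exposed groups would require at least $k^{39}E/10-k^{78}>2k^{235}$ candidates, and there are fewer than $k^{39}$ exposed groups. Let $X$ be the set of their points. Call a candidate \emph{exceptional} if it is exposed or has two points in $X$. By (G1) and (G3), at most $k^{78}$ candidates are exceptional.

Put each point of $X$ in a set $Z$ independently with probability $k^{-15}$. For each term, choose a candidate that is exceptional or has no point in $X$, if there is one. Otherwise each of its candidates has exactly one point in $X$, and at least $k^{16}$ distinct points occur. With probability at least $1-\exp(-k)$ one of these points lies in $Z$, and we choose a corresponding candidate. An exposed group has at most $4E/k$ points in $Z$ in expectation. So, for some outcome, all these labels are hit and at most $E/20+k^{78}\leq E/10$ points of each exposed group are covered. The other groups have at most $E/10$ covered points by definition.

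\paragraph{Small narrow terms of which $b$ is a rider.} Choose any member of the label other than $b$, which exists by (1). By (3), at most $E/10$ points of each group are covered.

\paragraph{The remaining terms.} Each remaining term $x$ is small and narrow, and $b$ lies in a major slot $(\omega,p)$ of $x$.
\begin{itemize}
\item If $\omega\notin Y$, assign this slot to $x$, and say that $x$ is of the \emph{first kind}.
\item If $\omega\in Y$, then $\omega\notin O$, so $x$ has another uncrowded major point $\omega'$, which is adjacent to $\omega$ in $\Phi$. Assign a major slot at $\omega'$ to $x$, and say that $x$ is of the \emph{second kind}.
\end{itemize}
The point of the assigned slot is the \emph{pivot} of $x$. Independently for each $x$, choose a uniform member of the assigned slot other than $b$.

Fix a group $b'$. If the pivot of $x$ is not on $b'$, the group chosen for $x$ meets $b'$ with probability at most $k^{-160}$, by (G2). By (2), the expected number of such meetings is at most $k^{59}$. So, for some outcome, there are at most $E/10$ of them for every $b'$. If the pivot of $x$ is on $b'$, the chosen group covers no point of $b'$ other than the pivot. By (4), at most $E/10$ points of $b'$ are pivots of the second kind.

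\paragraph{Conclusion.} Let $K$ consist of $b$ and all chosen groups. Leave aside the pivots of the first kind, as covered by the groups chosen for them. The bounds above then show that at most $E/2$ points of any group are covered.

The pivots of the first kind are points of $b$, and a group $b'\neq b$ contains at most one point of $b$. This gives (P1). A group chosen for a term of the first kind meets $b$ only at the pivot, which has the same role in both groups and lies outside $Y$. This gives (P2) and (P3). Hence $(b,j,K)$ is a pose, and $K\setminus\{b\}$ meets the label of every term of $\mathcal F$. This contradicts Lemma~\ref{lbundle}(ii), and completes the proof of Theorem~\ref{th1}. \qed

\section{Proof of Theorem~\ref{th2}}\label{appB}

Fix $k\geq 2$ and $0<\delta<1/2$. We construct polytopes with $\xc(P_p)\geq(1-\delta)r$ for all $p$ and $\xc(P_1\times\dots\times P_k)\leq(1+\delta)r$, for some $r$. This suffices, since $\delta$ is arbitrary. The notation of Appendix~\ref{appA} is not used here.

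For integers $3\leq n_1<\dots<n_k$, set
\[
q_0=1,\qquad q_i=n_i^3,\qquad e_i=3q_{i-1}n_i^2,\qquad \gamma_i=\tfrac12\prod_{l<i}q_l^{-n_l^2}.
\]
Choose the $n_i$ one after the other, so large that
\begin{equation}\label{param}
\exp\Big(-\frac{\ell-1}{n_1\cdots n_i}\Big)\leq\frac1{2\ell}\ \text{ for all }\ell>n_i^2,
\qquad\text{and}\qquad
\frac{\gamma_i\delta q_i}2\geq ke_i .
\end{equation}
In particular, $q_i\geq 27$ and $ke_i\leq q_i/2$. We then choose a large integer $F$, and finally a large $s=4^h$.

\subsection{Two Hitting Lemmas}

Let $V_p=\prod_{i\neq p}[q_i]$. An element of $V_p$ is called a \emph{track}, and is identified with a line in direction $p$ of the grid $\Gamma=\prod_i[q_i]$. A subset of $V_p$ is \emph{sparse} if, for each $i\neq p$, it has at most $e_i$ elements on each line of $V_p$ in direction $i$. Given $v\in V_p$, a finite list of subsets $D\subseteq V_p$ containing $v$ is \emph{light} if $\sum_D1/|D|<1$.

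\begin{lemma}\label{lgrid}
Given $v\in V_p$ and at least $\delta q_p/2$ light lists, there are $ke_p$ of these lists and a sparse set $J\ni v$ such that $J\setminus\{v\}$ meets every member of each of them.
\end{lemma}
\begin{proof}
For $i\neq p$, cut each line of $V_p$ in direction $i$ into $n_i^2$ segments of length $n_i$. Let $S_i$ contain one uniform element of each segment, all choices being independent. By Bernoulli's inequality, $\mathbb E(1-y)^{|D\cap S_i|}\leq(1-y/n_i)^{|D|}$ for every $D\subseteq V_p$ and $y\in[0,1]$. Iterating from $y=1$ gives
\begin{equation}\label{miss}
\Pr\Big[D\cap\bigcap_{i\in I}S_i=\emptyset\Big]\leq\Big(1-\prod_{i\in I}\frac1{n_i}\Big)^{|D|}.
\end{equation}

For a member $D$ of a light list, let $I(D)=\{i\neq p: n_i^2<|D|\}$. A \emph{representative} of $D$ is an element of $D\setminus\{v\}$ that lies in $S_i$ for all $i\in I(D)$. If $I(D)$ is empty, one exists because $|D|\geq2$. Otherwise, by~\eqref{miss} and~\eqref{param}, none exists with probability at most $1/(2|D|)$. So, with probability at least $1/2$, all members of the list have a representative, and we fix one for each.

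Call the representative of $D$ \emph{$i$-low} if $i\notin I(D)$. A light list has fewer than $n_i^2$ members of size at most $n_i^2$, hence fewer than $n_i^2$ representatives that are $i$-low. For each $i<p$, let $S_i'$ consist of a new uniform $n_i^2$-subset of each line in direction $i$. It contains all $i$-low representatives of the list with probability at least $q_i^{-n_i^2}$. Thus, with probability at least $\gamma_p$, the list has all its representatives, and the $i$-low ones lie in $S_i'$ for all $i<p$. By~\eqref{param}, for some outcome this holds for at least $ke_p$ lists.

Let $J$ consist of $v$ and the representatives of exactly $ke_p\leq q_p$ such lists. A line in direction $i$ contains $n_i^2$ elements of $S_i$, and the representatives outside $S_i$ are $i$-low. If $i<p$, at most $n_i^2$ of the latter are on the line. If $i>p$, there are at most $q_pn_i^2\leq q_{i-1}n_i^2$ of them in total. In both cases the line contains at most $e_i$ elements of $J$.
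\end{proof}

Elements of $[F]^q$ are called \emph{words}, and $\mu(L)=|L|/F^q$ is the density of a set of words.

\begin{lemma}\label{lwords}
Let $q\geq27$, and let $F$ be large in terms of $q$. Fix a word $u$ and a set $Y\subseteq[q]$, and call a word free if it differs from $u$ in every coordinate of $Y$. Let $L_1,\dots,L_m$ be nonempty sets of free words with $\sum_i1/\mu(L_i)\leq F^{3/2}$. Then there is a set $U$ of free words that meets every $L_i$, and in which each word has at least $q/2$ coordinates where it differs from all other words of $U\cup\{u\}$.
\end{lemma}
\begin{proof}
At most $F^{3/4}$ of the sets have density at most $F^{-3/4}$. Draw one uniform word from each of them, and draw $\lceil F^{4/5}\rceil$ uniform free words, all independently. Since $m\leq F^{3/2}$, some $L_i$ is missed with probability at most $F^{3/2}\exp(-F^{1/20})$.

Counting $u$, there are at most $3F^{4/5}$ words. Condition on all draws but one. The words that repeat a symbol of these draws or of $u$ in more than $q/2$ coordinates have density at most $2^q(3F^{-1/5})^{q/2}$. The remaining draw is uniform on a set of density at least $F^{-3/2}$. A union bound over the draws gives a failure probability $\mathcal O(F^{4/5+3/2-q/10})$, which tends to zero.
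\end{proof}

\subsection{The Polytopes and the Upper Bound}

The groups of part $p$ are the pairs $b=(v,u)\in\mathcal B_p=V_p\times[F]^{q_p}$. A set $K\subseteq\mathcal B_p$ is \emph{admissible} if its set of tracks is sparse, and each $(v,u)\in K$ has at least $ke_p$ coordinates in which $u$ differs from all other words of $K$ on the track $v$. Let $\mathcal K_p$ be the family of admissible sets. It contains all singletons.

Let $\Omega=\Gamma\times[F]$ and $r=s|\Omega|$. Writing $(v,a)$ for the $a$th grid point of the track $v$, set
\[
T_{(v,u)}=\{((v,a),u_a): a\in[q_p]\}\subseteq\Omega .
\]
Given $K_p\in\mathcal K_p$ for each $p$, every $b\in K_p$ has a \emph{private} element $\omega(b)\in T_b$, that is, one lying in $T_{b'}$ for no other $b'\in K_1\sqcup\dots\sqcup K_k$. Indeed, at least $ke_p$ elements of $T_b$ avoid the other groups of $K_p$. For $p'\neq p$, the tracks in direction $p'$ that cross the track of $b$ form a line of $V_{p'}$ in direction $p$. So the groups of $K_{p'}$ contain at most $e_p$ elements of $T_b$.

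Write $B(i,j)=\phi_i^Tc_j$, where the $c_j\in\{0,1\}^d$ are the columns of a submatrix formed by $d$ independent rows of $B$. Let $C$ be the cone generated by $c_1,\dots,c_s$, and let $\Lambda=(1+2|\Omega|)\max_p|\mathcal K_p|$. For a probability vector $z$ indexed by $\mathcal K_p$, let $\ell_b(z)=\sum_{K\not\ni b}z_K$. Define $P_p$ as the set of all $(z,(y_b)_{b\in\mathcal B_p})$ such that $z$ is a probability vector and, for all $b$,
\[
y_b\in[-1,1]^d,\qquad \min_{y\in C}\norm{y_b-y}_\infty\leq\Lambda\ell_b(z).
\]
This is a rational polytope.

We formulate the product using shared variables $w_{\omega,j}\geq0$ for $\omega\in\Omega$ and $j\in[s]$. For each part, with its own vector $z$, we keep the simplex and box constraints and impose
\begin{equation}\label{lp}
\Big\lVert y_b-\sum_{\omega\in T_b}\sum_jw_{\omega,j}c_j\Big\rVert_\infty\leq\Lambda\ell_b(z)\qquad\text{for all } b\in\mathcal B_p .
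\end{equation}
Every solution projects into $P_1\times\dots\times P_k$. Conversely, take a point of the product, and for each $p$ choose $K_p$ with $z_{K_p}\geq1/|\mathcal K_p|$. For $b\in K_p$, let $y_b'$ be a point of $C$ nearest to $y_b$. Since $0\in C$, we have $\norm{y_b'}_\infty\leq2$. Choose the variables at $\omega(b)$ so that $\sum_jw_{\omega(b),j}c_j=y_b'$, and set all other variables to zero.

For $b\in K_p$, the sum in~\eqref{lp} is exactly $y_b'$, because the elements $\omega(\cdot)$ are private. So~\eqref{lp} holds. For $b\notin K_p$, the left-hand side is at most $1+2|\Omega|\leq\Lambda\ell_b(z)$. Therefore
\[
\xc(P_1\times\dots\times P_k)\leq s|\Omega|+\sum_p\big(|\mathcal K_p|+4d|\mathcal B_p|\big).
\]
Only $s$ and $d$ depend on $h$, and $d/s=(3/4)^h$. So this is at most $(1+\delta)r$ for large $h$.

\subsection{Lower Bound}

Fix $p$, and write $q=q_p$ and $V=V_p$. Take as poses all $(b,j,K)$ with $b\in K\in\mathcal K_p$. To such a pose associate the point of $P_p$ with $z_K=1$, $y_b=c_j$, and all other coordinates zero. To an item $(b',j')$ associate the inequality
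\[
\phi_{j'}^Ty_{b'}+\Lambda\norm{\phi_{j'}}_1\,\ell_{b'}(z)\geq0 .
\]
It is valid for $P_p$, and it is tight when $z_{\{b'\}}=1$ and $y=0$. The slacks form a pose matrix. By Yannakakis' theorem, it suffices to rule out a nonnegative factorization of this matrix with at most $(1-\delta)r=(1-\delta)s|V|qF$ terms. Suppose there is one, and apply Lemma~\ref{lbundle}.

For a term $x$, let $L_v(x)$ be the set of words of its label on the track $v$, and let
\[
D(x)=\{v:\mu(L_v(x))\geq F^{-9/8}\}.
\]
A word $u$ \emph{passes through} the pair $(a,\xi)$ if $u_a=\xi$. For nonempty $L_v(x)$, a pair is \emph{popular} if at least a fraction $1/(4q)$ of $L_v(x)$ passes through it. There are at most $4q^2$ popular pairs. The \emph{center} of $L_v(x)$ is a fixed pair through which the largest number of its words pass.

For $b=(v,u)\in L(x)$, define three quantities:
\begin{itemize}
\item $f_1(x,b)=1/\mu(L_v(x))$;
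\item $f_2(x,b)=1$ if $u$ passes through two popular pairs of $L_v(x)$, and $0$ otherwise;
\item $f_3(x,b)=1/|D(x)|$ if $v\in D(x)$ and $u$ passes through the center of $L_v(x)$, and $0$ otherwise.
\end{itemize}
For fixed $x$, their sums over $b\in L(x)$ are at most $|V|F^q$, $16q^4|V|F^{q-2}$ and $F^{q-1}$, respectively. There are $s|V|F^q$ items. By Lemma~\ref{lbundle}(i), the averages over the items $(b,j)$ of the sums $\sum_{x\in\mathcal F(b,j)}f_i(x,b)$ are therefore at most $q|V|F$, $16q^5|V|/F$ and $(1-\delta)q$.

By Markov's inequality, if $F$ is large, independently of $s$, some item $(b,j)$ with $b=(v,u)$ satisfies
\begin{equation}\label{good}
\sum f_1\leq F^{9/8},\qquad \sum f_2=0,\qquad \sum f_3\leq(1-\delta/2)q,
\end{equation}
where the sums run over $x\in\mathcal F=\mathcal F(b,j)$. In particular, $v\in D(x)$ for all $x\in\mathcal F$.

For $a\in[q]$, let $\mathcal F_a$ be the set of $x\in\mathcal F$ for which the center of $L_v(x)$ is $(a,u_a)$. By the last bound in~\eqref{good}, the list $(D(x))_{x\in\mathcal F_a}$ is light for at least $\delta q/2$ values of $a$. Lemma~\ref{lgrid} gives a set $Y$ of $ke_p$ such values and a sparse set $J\ni v$.

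\paragraph{Terms in $\mathcal F_a$ with $a\in Y$.} A light list has fewer than $|V|$ members, so there are at most $q|V|$ of these terms. Assign to each of them a track $v'\in D(x)\cap J\setminus\{v\}$. On each track $v'$, apply Lemma~\ref{lwords} to the sets $L_{v'}(x)$ of the terms assigned to it, with no prescribed coordinates and an arbitrary base word. This is possible because $q|V|F^{9/8}\leq F^{3/2}$.

\paragraph{The other terms.} For such a term $x$, let $L'(x)$ be the set of words of $L_v(x)$ that differ from $u$ in every coordinate of $Y$. The unpopular pairs $(a,u_a)$ with $a\in Y$ exclude at most a quarter of $L_v(x)$. By~\eqref{good}, at most one pair $(a,u_a)$ with $a\in Y$ is popular, and it is not the center.

The words passing through both this pair and the center have density at most $F^{-2}$, so they form a fraction at most $F^{-7/8}$ of $L_v(x)$. Since the center is at least as frequent, this pair excludes a fraction at most $1/2+F^{-7/8}$. Hence $\mu(L'(x))\geq\mu(L_v(x))/5$. As $5F^{9/8}\leq F^{3/2}$, we can apply Lemma~\ref{lwords} on the track $v$ to $u$, $Y$ and the sets $L'(x)$.

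\paragraph{Conclusion.} Let $K$ consist of $b$ and all the words obtained, on their respective tracks. These tracks lie in $J$. The word $u$ differs from the other words on its track in the $ke_p$ coordinates of $Y$. Every other word differs from the rest of its track in at least $q/2\geq ke_p$ coordinates. So $K$ is admissible, and $K\setminus\{b\}$ meets the label of every term of $\mathcal F$. This contradicts Lemma~\ref{lbundle}(ii). Hence $\xc(P_p)\geq(1-\delta)r$. \qed

\section{Proof of Theorem~\ref{th3}}\label{appC}

Let $A_1\boxtimes\dots\boxtimes A_k=WH$ with $W,H\geq0$ and no zero term. For a term $x$, let $N(x)$ be the set of parts in which $H(x,:)$ has a positive entry. For $p\in N(x)$, the term defines a rectangle of $A_p$. Its rows are the $p$th components of the tuples at which $W(:,x)$ is positive, and its columns are those of part $p$ at which $H(x,:)$ is positive. Give this rectangle the weight $1/|N(x)|$. The total weight over all parts equals the number of terms, so it remains to show that we have a fractional cover of each $A_p$.

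Let $A_p(i,a)>0$, and let $x_1,\dots,x_m$ be the terms whose rectangles in $A_p$ contain this entry, ordered by increasing $|N(x)|$. Suppose that their total weight is less than one. Then $|N(x_l)|>l$ for all $l$, so we can greedily choose distinct parts $p_l\in N(x_l)\setminus\{p\}$.

For each $l$, choose a column of part $p_l$ at which $H(x_l,:)$ is positive, and a row of $A_{p_l}$ with a zero in that column. Consider a row of the product in which part $p$ takes row $i$ and each part $p_l$ takes the chosen row. In this row, $W$ vanishes at $x_1,\dots,x_m$, and no other term can contribute to the column $a$ of part $p$. The corresponding entry of $WH$ is zero, which contradicts $A_p(i,a)>0$. \qed

\end{document}
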